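# First-Order Optimality of Value Matching via the Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

The committor of a diffusion is the probability that it reaches one set before another. Du et al. (2026) learn its logarithm by minimizing a nonconvex loss on short trajectories, called Value Matching, and their main theorem states that first-order critical points of this loss recover the value function. We give a short proof. At a critical point, the occupation measure weighted by the residual solves a linear adjoint equation, and the maximum principle forces it to vanish. The argument uses Itô's formula and textbook elliptic theory on bounded sets. It needs no change of measure, bridges or long-time analysis of controlled processes, and it treats all noise levels at once.

The printed conclusion needs two qualifications, and we show that neither can be avoided. It identifies the critical point only outside the interior of the target sets, and on unbounded domains the critical point must be bounded below. The parameterization of Du et al. always satisfies this bound.

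## 1 Introduction

Transitions between metastable states are hard to simulate directly, so much of rare event analysis aims to compute the committor instead. Recent methods fit it to short trajectories by gradient descent. For such a method one wants to know that the loss has no critical points other than the solution.

**Setup and dynamics.** The reference process in $\mathbb R^d$ is
$$\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t .\tag{1}$$
Its generator is $\mathcal L=D:\nabla^2+b\cdot\nabla$, where $D=\frac12\sigma\sigma^\top$. We write $|y|_D^2=y\cdot Dy$. Let $A,B$ be disjoint nonempty closed sets, and put $\mathcal S=A\cup B$ and $\Omega=\mathbb R^d\setminus\mathcal S$. The set $\Omega$ may be unbounded. For any process, $\tau$ denotes its first hitting time of $\mathcal S$. Du et al. assume that (1) is ergodic. We use only that it hits $\mathcal S$ almost surely from every starting point.

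**Committor and value function.** Fix $\xi\in(0,\frac12)$. Let $g=-\log\xi$ on $A$ and $g=-\log(1-\xi)$ on $B$. With $\mathbb P_x$ the law of (1) started at $x$, the rescaled committor and the value function are
$$q_\xi(x)=\mathbb E_x\big[e^{-g(X_\tau)}\big]=\xi+(1-2\xi)\,\mathbb P_x(X_\tau\in B),\qquad \Phi=-\log q_\xi .$$
The optimal feedback of the associated control problem is $u^\star=-\sigma^\top\nabla\Phi$ (Hartmann et al., 2013). The Hamilton–Jacobi–Bellman (HJB) equation is
$$H[\phi]:=|\nabla\phi|_D^2-\mathcal L\phi=0\ \text{ in }\Omega,\qquad \phi=g\ \text{ on }\partial\Omega.\tag{2}$$

**Challenges and prior work.** The Value Matching (VM) loss integrates the residual $H[\phi]$ along a path before squaring it, so errors of opposite sign can cancel. Du et al. (2026, Theorem 5) address this by constructing a perturbation whose first variation reproduces the whole residual. This requires a Poisson equation on all of $\Omega$ with growing data. Their proof also uses Girsanov's theorem, a generalized Dynkin representation, the support of diffusion bridges and a telescoping product of likelihood ratios. We know of no other proof. Appendix B compares the arguments and credits the ideas we borrow.

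**Our approach.** We do not construct that perturbation. We read criticality as a linear equation for a finite signed measure and show that zero is its only solution. Compactly supported test functions suffice for this. The one obstacle is the gradient term created by a cutoff, which we cancel by putting the cutoff into the drift of the test equation.

**Contributions.**

- *A short proof* of first-order optimality for capped hitting times, covering state-dependent noise, any admissible sampling drift, any noise level and unbounded domains (Theorem 2).
- *The exact conclusion:* a critical point always solves (2), and it equals $\Phi$ on $\overline\Omega$ if and only if it is bounded below there. Proposition 3 compares this with the printed statement.

**Outline.** Section 2 states the results and sketches the argument. Appendix A contains the full proofs, and Appendix B discusses related work.

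## 2 Value Matching and its critical points

### 2.1 The loss

Let $\mu_0$ be a probability measure on $\mathbb R^d$ that gives positive mass to every connected component of $\Omega$. This includes the distributions with full support on $\Omega$ used by Du et al. Fix $\kappa,T\in(0,\infty)$ and a drift $v$. Training paths solve
$$\mathrm dX_t=v(X_t)\,\mathrm dt+\sqrt\kappa\,\sigma(X_t)\,\mathrm dW_t,\qquad X_0\sim\mu_0,\tag{3}$$
and are observed up to $\theta=\min\{\tau,T\}$.

**Definition 1 (Value Matching loss; Du et al., 2026).** The loss is $\mathcal L_{\mathrm{VM}}(\phi)=\frac12\mathbb E[R(\phi)^2]$, where $X$ solves (3) and
$$
\begin{aligned}
R(\phi)={}&\int_0^\theta\Big\langle\nabla\phi(X_t),\ \tfrac1\kappa\,\mathrm dX_t-(b-D\nabla\phi)(X_t)\,\mathrm dt\Big\rangle+\tfrac1\kappa\phi(X_0)\\
&+\big(\mathbf 1_{\mathcal S}(X_\theta)-\tfrac1\kappa\big)\phi(X_\theta)-\mathbf 1_{\mathcal S}(X_\theta)\,g(X_\theta).
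\end{aligned}
$$

Fix $\alpha\in(0,1)$. Following Du et al., $C^{2+\alpha}(\mathbb R^d)$ consists of the $C^2$ functions whose second derivatives have finite $\alpha$-Hölder seminorm. These functions and their first two derivatives grow at most polynomially. We call $\hat\phi\in C^{2+\alpha}(\mathbb R^d)$ a *first-order critical point* if, for every $\eta\in C^{2+\alpha}(\mathbb R^d)$, the map $\varepsilon\mapsto\mathcal L_{\mathrm{VM}}(\hat\phi+\varepsilon\eta)$ is finite near $0$ and has derivative zero there.

### 2.2 First-order optimality

**Theorem 2 (First-order optimality with capped hitting times).** *Assume that:*

1. *$b$, $\sigma$ and $v$ are locally Lipschitz with linear growth;*
2. *$\sigma\sigma^\top$ is uniformly elliptic;*
3. *$\partial\mathcal S$ is $C^{2+\alpha}$, that is, near each boundary point $\Omega$ is the region on one side of a $C^{2+\alpha}$ graph.*

*Let $\hat\phi$ be a first-order critical point of $\mathcal L_{\mathrm{VM}}$. Then:*

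*(a) $\mathcal L_{\mathrm{VM}}(\hat\phi)=0$, and $\hat\phi$ solves (2).*

*(b) $\hat\phi\le\Phi$ on $\overline\Omega$. Equality holds throughout $\overline\Omega$ if and only if $\hat\phi$ is bounded below on $\Omega$. In that case $u^\star=-\sigma^\top\nabla\hat\phi$ on $\Omega$.*

These are the hypotheses of Du et al., except that we do not need $b,\sigma\in C^\alpha(\mathbb R^d)$ or $v\in C^1$. No moment condition on $\mu_0$ is added.

*Proof sketch.* Itô's formula writes $R(\hat\phi)$ as the integral of $H[\hat\phi]$ along the path plus a boundary mismatch. Weight the occupation measure and the hitting distribution of the path by $R(\hat\phi)$, and call the resulting signed measures $m$ and $\nu$. Criticality says that
$$\int\mathcal A\eta\,\mathrm dm=\int\eta\,\mathrm d\nu,\qquad \mathcal A=\mathcal L-2D\nabla\hat\phi\cdot\nabla .$$
Testing with functions that vanish on $\partial\Omega$ gives $m=0$, and then $\nu=0$. Hence
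$$\mathbb E[R(\hat\phi)^2]=\int H[\hat\phi]\,\mathrm dm+\int(\hat\phi-g)\,\mathrm d\nu=0 .$$
The diffusion can follow any polygonal path closely, so (2) holds. Finally, $e^{-\hat\phi}$ is $\mathcal L$-harmonic, and optional stopping gives (b). The full proof is in Appendix A.2.

### 2.3 Comparison with the printed statement

Du et al. conclude that $\hat\phi=\Phi$ on all of $\mathbb R^d$, and they do not list a lower bound. They take $\mu_0$ to have full support on $\Omega$, although the last step of their proof also starts paths inside $\mathcal S$. The next result covers both conventions.

**Proposition 3.** *Under the assumptions of Theorem 2:*

*(a) If $\mu_0$ has full support in $\mathbb R^d$, there is no first-order critical point. The printed statement is then true, but vacuous.*

*(b) If $\mu_0(\mathcal S)=0$, adding a function in $C_c^\infty(\operatorname{int}\mathcal S)$ preserves criticality. Moreover, there is an example with $d=1$, satisfying all the hypotheses of Du et al., in which a critical point differs from $\Phi$ on $\Omega$.*

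Thus neither qualification in Theorem 2(b) can be removed. Both are harmless for the method. The control is used only on $\Omega$. The lower bound is automatic when $\Omega$ is bounded, and it holds for every network of Du et al., since their parameterization keeps $e^{-\phi}$ in $[\xi,1-\xi]$. They also assume it in their uniqueness theorem for fixed points (their Theorem 3).

## 3 Conclusion

First-order optimality of Value Matching reduces to uniqueness for a linear adjoint equation. That equation does not involve the sampling drift, the noise level or the horizon, which explains why all three can be chosen freely. Our proof uses ellipticity, so the underdamped case raised by Du et al. is not covered.

## Appendix A. Proofs

The assumptions of Theorem 2 hold throughout. We write $\mathbb B_r$ for the open ball of radius $r$ about the origin. By assumption 3, every point of $\partial\Omega=\partial\mathcal S$ is a limit of interior points of $\mathcal S$. After a translation, we may assume that $0\in\operatorname{int}\mathcal S$.

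### A.1 Preliminaries

#### A.1.1 Classical elliptic theory

We use the following facts from Gilbarg and Trudinger (2001). Let $\mathcal M=D:\nabla^2+\beta\cdot\nabla$ with $\beta$ locally Lipschitz, and let $U=\Omega\cap\mathbb B_N$.

- **(E1) Maximum principle** (Theorem 3.1). If $u\in C^2(U)\cap C(\overline U)$ and $\mathcal Mu\ge0$ in $U$, then $u\le\max_{\partial U}u$.
- **(E2) Solvability** (Theorem 6.13 and Lemma 6.18). For $f\in C_c^\infty(U)$, there is $u\in C^2(U)\cap C(\overline U)$ with $\mathcal Mu=f$ in $U$ and $u=0$ on $\partial U$. It is locally $C^{2+\alpha}$ on $\overline\Omega\cap\mathbb B_N$, up to $\partial\Omega$.
- **(E3) Local estimate** (Corollaries 6.3 and 6.7). Let $O$ be open and $K\subset O$ compact. Suppose $u$ is locally $C^{2+\alpha}$ on $\overline\Omega\cap O$, solves $\mathcal Mu=0$ in $\Omega\cap O$ and vanishes on $\partial\Omega\cap O$. Then $\sup_{\Omega\cap K}|\nabla u|\le C\sup_{\Omega\cap O}|u|$, where $C$ depends only on $K$, $O$, $\Omega$ and the coefficients in $O$.
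- **(E4) Extension** (Lemma 6.37, whose proof is local). A $C^{2+\alpha}$ function on $\overline\Omega$ with bounded support extends to a compactly supported function in $C^{2+\alpha}(\mathbb R^d)$.

Theorem 6.13 applies in (E2) because $U$ satisfies an exterior sphere condition. If $U$ is disconnected, solve on the finitely many components that meet $\operatorname{supp}f$ and set $u=0$ on the others.

#### A.1.2 Uniqueness for the adjoint equation

**Lemma 4.** *Let $\phi\in C^2(\mathbb R^d)$ and $\mathcal A=\mathcal L-2D\nabla\phi\cdot\nabla$. Let $m$ be a finite signed measure on $\Omega$ with $\int|\nabla\phi|_D\,\mathrm d|m|<\infty$. Suppose that $\int\mathcal A\eta\,\mathrm dm=0$ for every compactly supported $\eta\in C^{2+\alpha}(\mathbb R^d)$ that vanishes on $\partial\Omega$. Then $m=0$.*

**Proof.** Fix $f\in C_c^\infty(\Omega)$, and choose $r\ge1$ with $\operatorname{supp}f\subset\mathbb B_r$. We show that $\int f\,\mathrm dm=0$.

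*A barrier.* Put $s=r^2-|x|^2$ and $\psi=c\,s_+^k$, with $k\ge3$ and $c>0$. Then
$$\mathcal A\psi=ck\,s_+^{k-2}\big(s\,\mathcal As+(k-1)|\nabla s|_D^2\big).$$
On $\Omega\cap\mathbb B_r$ the term $s\,\mathcal As$ is bounded. The term $|\nabla s|_D^2=4|x|_D^2$ is bounded away from zero there, because $\Omega$ avoids a ball about the origin. Taking first $k$ and then $c$ large gives $\mathcal A\psi\ge|f|$ on $\Omega$. Let $M=\max\psi$.

*A test function.* Choose $\chi_1\in C_c^\infty(\mathbb B_2)$ with $0\le\chi_1\le1$ and $\chi_1=1$ on $\mathbb B_1$, and set $\chi_n(x)=\chi_1(x/n)$. Fix $n\ge r$ and $\delta>0$. Write $\chi=\chi_n$, $\zeta=\chi_{3n}$ and $U=\Omega\cap\mathbb B_{7n}$. By (E2), we can solve
$$\mathcal Mu:=\mathcal Au+2\nabla\log(\chi+\delta)\cdot D\nabla u=f\ \text{ in }U,\qquad u=0\ \text{ on }\partial U .\tag{4}$$
The added drift vanishes on $\mathbb B_r$, and $\nabla\psi$ vanishes elsewhere. Hence $\mathcal M\psi=\mathcal A\psi$ and $\mathcal M(\psi\pm u)\ge0$. By (E1), $\psi\pm u\le M$, so $|u|\le M$ for all $n$ and $\delta$.

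The added drift is exactly the cross term in the product rule. Since $\chi=1$ on $\operatorname{supp}f$,
$$\mathcal A\big((\chi+\delta)u\big)=(\chi+\delta)\mathcal Mu+u\,\mathcal A\chi=(1+\delta)f+u\,\mathcal A\chi .$$
Let $\eta=\zeta(\chi+\delta)u$ on $\overline U$, and $\eta=0$ on the rest of $\overline\Omega$. By (E2) and (E4), $\eta$ extends to an admissible test function. Since $\zeta=1$ near $\operatorname{supp}\chi$, on $\Omega$ we have
$$\mathcal A\eta=(1+\delta)f+u\,\mathcal A\chi+\delta\big(u\,\mathcal A\zeta+2\nabla\zeta\cdot D\nabla u\big).\tag{5}$$

*Passing to the limit.* The last bracket in (5) is supported in $\{3n\le|x|\le6n\}$. In $\Omega\cap\{2n<|x|<7n\}$, equation (4) reads $\mathcal Au=0$, which does not involve $\delta$. By (E3) and $|u|\le M$, the bracket is therefore bounded uniformly in $\delta$. Integrate (5) against $m$ and let $\delta\to0$ to obtain
$$\Big|\int f\,\mathrm dm\Big|\le M\int|\mathcal A\chi_n|\,\mathrm d|m| .$$
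The linear growth of $b$ and $\sigma$ gives
$$|\mathcal A\chi_n|\le|\mathcal L\chi_n|+2|\nabla\phi|_D|\nabla\chi_n|_D\le C\,(1+|\nabla\phi|_D)\,\mathbf 1_{\{|x|\ge n\}},$$
with $C$ independent of $n$. Letting $n\to\infty$ yields $\int f\,\mathrm dm=0$. ∎

#### A.1.3 Tubes have positive probability

The next lemma is a special case of the support theorem of Stroock and Varadhan (1972). We include the classical barrier proof.

**Lemma 5.** *Let $X$ solve (3), let $p:[0,T]\to\mathbb R^d$ be continuous and piecewise linear with $p(0)\in\operatorname{supp}\mu_0$, and let $r>0$. With positive probability, $|X_t-p(t)|<r$ for all $t\le T$.*

**Proof.** Put $s(t,x)=r^2-|x-p(t)|^2$ and $\mathcal G=\partial_t+v\cdot\nabla+\kappa D:\nabla^2$. On the tube $\{s\ge0\}$ we have $\mathcal Gs\ge-C$ and $\kappa|\nabla s|_D^2\ge c(r^2-s)$, for some $C,c>0$. So for large $\lambda$,
$$(\mathcal G+\lambda)s^3\ge s\big(\lambda s^2-3Cs+6c(r^2-s)\big)\ge0$$
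on the tube. By Itô's formula, $e^{\lambda t}s_+(t,X_t)^3$, stopped when it first vanishes, is a bounded submartingale. Its initial expectation is positive. Hence, with positive probability, it has not vanished by time $T$. ∎

### A.2 Proof of Theorem 2: Critical points solve the HJB equation

In Steps 1–3, $X$ solves (3).

**Step 1: Computing the first variation.** Itô's formula gives
$$\int_0^\theta\langle\nabla\phi(X_t),\mathrm dX_t\rangle=\phi(X_\theta)-\phi(X_0)-\kappa\int_0^\theta(D:\nabla^2\phi)(X_t)\,\mathrm dt .$$
Substituting this into Definition 1, we get
$$R(\phi)=\int_0^\theta H[\phi](X_t)\,\mathrm dt+\mathbf 1_{\{\tau\le T\}}(\phi-g)(X_\theta).\tag{6}$$
Write $R=R(\hat\phi)$, $H=H[\hat\phi]$ and $\mathcal A=\mathcal L-2D\nabla\hat\phi\cdot\nabla$. Then $R(\hat\phi+\varepsilon\eta)=R+\varepsilon N(\eta)+\varepsilon^2Q(\eta)$, where
$$N(\eta)=\mathbf 1_{\{\tau\le T\}}\eta(X_\theta)-\int_0^\theta\mathcal A\eta(X_t)\,\mathrm dt,\qquad Q(\eta)=\int_0^\theta|\nabla\eta|_D^2(X_t)\,\mathrm dt .$$
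The loss is finite for three values of $\varepsilon$, so $R$, $N(\eta)$ and $Q(\eta)$ are square integrable. Criticality therefore reads
$$\mathbb E[R\,N(\eta)]=0\qquad\text{for all }\eta\in C^{2+\alpha}(\mathbb R^d).\tag{7}$$

We also need one integrability bound. The function $w=(1+|x|^2)^{1+\alpha/2}$ belongs to $C^{2+\alpha}(\mathbb R^d)$. By the Hölder condition on $\nabla^2\hat\phi$, linear growth and ellipticity,
$$|\mathcal L\hat\phi|\le C(1+|x|)^{2+\alpha}\le C'(1+|\nabla w|_D^2).$$
Consequently,
$$Z:=\int_0^\theta\big(|\mathcal L\hat\phi|+|\nabla\hat\phi|_D^2\big)(X_t)\,\mathrm dt\le C'\big(T+Q(w)\big)+Q(\hat\phi)\in L^2 .\tag{8}$$

**Step 2: Showing that the loss vanishes.** Define finite signed measures $m$ on $\Omega$ and $\nu$ on $\mathcal S$ by
$$\int f\,\mathrm dm=\mathbb E\Big[R\int_0^\theta f(X_t)\,\mathrm dt\Big],\qquad\int f\,\mathrm d\nu=\mathbb E\big[R\,\mathbf 1_{\{\tau\le T\}}f(X_\theta)\big].$$
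For compactly supported $\eta$, equation (7) becomes
$$\int\mathcal A\eta\,\mathrm dm=\int\eta\,\mathrm d\nu .\tag{9}$$
Taking $\eta\in C_c^\infty(\operatorname{int}\mathcal S)$ shows that $\nu$ is carried by $\partial\Omega$. So the right side of (9) is zero whenever $\eta$ vanishes on $\partial\Omega$. By (8), $\int|\nabla\hat\phi|_D^2\,\mathrm d|m|\le\mathbb E[|R|Z]<\infty$. Lemma 4 now gives $m=0$, and then (9) gives $\nu=0$.

Multiply (6) by $R$ and take expectations:
$$\mathbb E[R^2]=\int H\,\mathrm dm+\int(\hat\phi-g)\,\mathrm d\nu=0 .$$
Both integrals converge absolutely. Indeed, $\int_0^\theta|H(X_t)|\,\mathrm dt\le Z\in L^2$, and the boundary term in (6) is then a difference of two $L^2$ variables. Thus $R=0$ almost surely.

**Step 3: Recovering the equation and the boundary values.** Let $p$ be a path as in Lemma 5 that stays in $\Omega$. On a thin tube about $p$ we have $\tau>T$, so $R=\int_0^TH(X_t)\,\mathrm dt$. The tube has positive probability and $R=0$ almost surely. Shrinking the tube and using the continuity of $H$ gives
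$$\int_0^TH(p(t))\,\mathrm dt=0 .$$
Any $x\in\Omega$ can be reached from $\operatorname{supp}\mu_0$ along a polygonal line in $\Omega$, because $\mu_0$ charges the component of $x$. Let $p$ traverse this line during $[0,t_0]$ and then rest at $x$. Sending $t_0\to0$ gives $H(x)=0$.

It follows that $\mathbf 1_{\{\tau\le T\}}(\hat\phi-g)(X_\theta)=0$ almost surely. Fix $z\in\partial\Omega$ and $\varepsilon>0$. Choose $x\in\Omega$ and $y\in\operatorname{int}\mathcal S$ within distance $\varepsilon$ of $z$. Let $p$ travel inside $\Omega$ from $\operatorname{supp}\mu_0$ to $x$ during $[0,T/2]$, and then along the segment from $x$ to $y$. Every path in a thin tube about $p$ hits $\mathcal S$ by time $T$, and first does so within $2\varepsilon$ of $z$. By Lemma 5, $\hat\phi-g$ has a zero on $\partial\Omega$ within $2\varepsilon$ of $z$. Since $g$ is continuous on $\mathcal S$, we conclude that $\hat\phi(z)=g(z)$. This proves (a).

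**Step 4: Identifying the value function.** Let $h=e^{-\hat\phi}$. Then $\mathcal Lh=hH=0$ in $\Omega$, and $h=e^{-g}$ on $\partial\Omega$. For the reference process (1) started at $x\in\Omega$, the process $h(X_{t\wedge\tau})$ is a positive local martingale. It converges almost surely to $e^{-g(X_\tau)}$, so Fatou's lemma gives
$$h(x)\ge\mathbb E_x\big[e^{-g(X_\tau)}\big]=q_\xi(x).$$
Hence $\hat\phi\le\Phi$ on $\overline\Omega$. If $\hat\phi$ is bounded below on $\Omega$, the local martingale is bounded and equality holds. Taking gradients then gives $u^\star=-\sigma^\top\nabla\hat\phi$ on $\Omega$. Conversely, $\hat\phi=\Phi$ implies a lower bound, because $\Phi\ge0$. This proves (b). ∎

**Remark 6 (Other conventions).** If $C^{2+\alpha}$ is read as a local Hölder condition, with polynomial growth of $\hat\phi$ and its first two derivatives, take $w=(1+|x|^2)^j$ with $j$ large in Step 1. Nothing else changes. The proof also allows a nonnegative running cost $f_0\in C^\alpha(\mathbb R^d)$. Replace $H$ by $H-f_0$, add $f_0$ to the integrand of $Z$, and multiply the martingale in Step 4 by $\exp(-\int_0^{t\wedge\tau}f_0(X_s)\,\mathrm ds)$.

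### A.3 Proof of Proposition 3: Scope of the conclusion

**Part (a).** Suppose that $\hat\phi$ is critical, and let $h=e^{-\hat\phi}$. On the event $\{X_0\in\mathcal S\}$, equation (6) reads $R=(\hat\phi-g)(X_0)$. By Theorem 2(a), full support and continuity, $\hat\phi=g$ on $\mathcal S$. Hence $\nabla h=0$ on $\operatorname{int}\mathcal S$, and by continuity on all of $\mathcal S$.

Let $V$ be a component of $\Omega$, and let $z\in\partial V$ minimize $e^{-g}$ over $\partial V$. Theorem 2(b) gives $h\ge q_\xi\ge h(z)$ on $V$. A nonconstant solution of $\mathcal Lh=0$ in $V$ has nonzero normal derivative at a $C^2$ boundary point where it attains its minimum. This is Hopf's lemma (Gilbarg and Trudinger, 2001, Lemma 3.4 and Theorem 3.5). Since $\nabla h(z)=0$, the function $h$ is constant on $V$. Thus $\nabla h=0$ on $\mathbb R^d$, which contradicts $h=\xi$ on $A$ and $h=1-\xi$ on $B$.

**Part (b).** If $\mu_0(\mathcal S)=0$, then by (6) the loss depends only on $\phi|_{\overline\Omega}$. This proves the first claim.

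For the example, take $d=1$, $\sigma=\sqrt2$, $b(x)=v(x)=-\tanh x$, $A=[-2,-1]$ and $B=[1,2]$. Let $\mu_0$ be a Gaussian conditioned on $\Omega$. The reference process is ergodic with density proportional to $1/\cosh x$, and $\mathcal L\sinh=0$. Let $h$ be a smooth positive function on $\mathbb R$ such that
$$h(x)=\begin{cases}\xi,&x\le-2,\\[2pt] \frac12+\big(\frac12-\xi\big)\dfrac{\sinh x}{\sinh1},&|x|\le1,\\[6pt] 1-\xi+\sinh x-\sinh2,&x\ge2.\end{cases}$$
The first three derivatives of $\hat\phi=-\log h$ are bounded, so $\hat\phi\in C^{2+\alpha}(\mathbb R)$. This function solves (2), so $R(\hat\phi)=0$ by (6). The training process has moments of all orders, so the loss is finite along every perturbation. Hence $\hat\phi$ is a global minimizer and a first-order critical point. However, $\Phi=-\log(1-\xi)$ on $(2,\infty)$, whereas $\hat\phi(x)\to-\infty$ as $x\to\infty$. ∎

## Appendix B. Related work

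### B.1 Comparison with the proof of Du et al. (2026)

The theorem, the loss and the use of Itô's formula to reach (6) are due to Du et al. The two proofs differ after that point.

To show that $R=0$, they change measure and perturb $\hat\phi$ by the solution of a Poisson problem for $\mathcal A$ on all of $\Omega$. They represent the uncapped residual through this solution and then truncate it by conditioning. When $\Omega$ is unbounded, the existence result they invoke requires the diffusion generated by $\mathcal A$ to hit $\mathcal S$ almost surely. The hypotheses do not imply this. In the example of Appendix A.3, the drift of $\mathcal A$ tends to $+1$ as $x\to\infty$, so that diffusion can escape. Lemma 4 replaces this part of the proof. It solves equations only on bounded sets and makes no recurrence assumption on $\mathcal A$.

To pass from $R=0$ to $\hat\phi=\Phi$, they use bridge measures, Radon–Nikodym derivatives, a telescoping product and a relative entropy identity, with a separate argument for $\kappa\ne1$. Steps 3 and 4 replace these with the HJB equation and optional stopping.

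### B.2 Residual losses and adjoint equations

Losses that integrate a PDE residual along paths include the BSDE and diffusion losses of Nüsken and Richter (2023). He et al. (2026) use such a loss for the committor, built from the linear residual $\mathcal Lq$ instead of the HJB residual. It is classical that the residual at a critical point of a least-squares functional lies in the kernel of the adjoint linearization. Esteve-Yagüe et al. (2026) develop this principle for pointwise residuals on bounded domains. Step 2 applies it to a path functional.

Lemma 4 follows Holmgren's duality method, a standard route to uniqueness for Fokker–Planck–Kolmogorov equations (Bogachev et al., 2015). The product identity behind (4) is the one behind Doob's $h$-transform. Manita et al. (2014) use that identity with a Lyapunov weight to bound dual solutions, and they control the cutoff by an energy estimate. Here the weight is the cutoff itself, so no energy estimate is needed. The barriers in Lemmas 4 and 5 are of the kind used to prove strong maximum principles (Nirenberg, 1953), and Step 4 is the standard verification argument for the logarithmic transform.
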